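\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}

\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\vs}{v^*}

\title{A Short Proof that Reporting Centrality\\ Finds the Source of a Bitcoin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eavesdropper on the Bitcoin network can try to trace a transaction to the server that created it. Fanti and Viswanath showed that when transactions spread by diffusion on a $d$-regular tree, the reporting centrality estimator succeeds asymptotically with probability at least an explicit constant $C_d>0$. Their proof combines a theorem of Shah and Zaman with limit theorems for two P\'olya urns. We give a short proof that needs none of these. One first-order differential equation shows that, at every time, the numbers of reports from the subtrees around the source are independent and negative binomial. The theorem follows by rescaling. The same argument shows that $C_d$ is the exact limit and covers the spy-based adversary. A further calculation gives an explicit convergence rate.
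\end{abstract}

\noindent\textbf{Keywords:} Bitcoin, anonymity, source detection, generating functions

\section{Introduction}

Bitcoin users are identified by pseudonyms, and their transactions are relayed over a peer-to-peer network. An attacker who finds the server where a transaction entered the network can attach an IP address to a pseudonym. After attacks of this kind were carried out \cite{biryukov,koshy}, Bitcoin adopted \emph{diffusion}, in which each link delays a message by an independent exponential time.

\medskip
\noindent\textbf{Anonymity under diffusion.}
Fanti and Viswanath \cite{FV,FVconf} studied how much protection this gives against an \emph{eavesdropper}, who hears from each server some random time after that server gets the message. Guessing the first server to report works poorly on trees of high degree. Their main result on diffusion \cite[Theorem 4.2]{FV} is that a better guess, the node around which the reports are balanced, is correct with a probability that stays bounded away from zero as time and degree grow. This is the theorem we reprove. We do not revisit their results on the older trickle protocol.

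\subsection{Problem and Contributions}

The proof in \cite{FV} starts from the set of infected nodes, which the adversary cannot see. It imports the probability that this set is balanced around the source, and then shows that the reports eventually inherit the balance. We compute the law of the report counts directly. This gives two contributions.

\medskip
\noindent\textbf{(1) A short proof.}
We prove the theorem with the same estimator and the same constant, for every degree $d\ge3$ and every reporting rate $\theta>0$. The complete proof is in Sections \ref{proof:law} and \ref{proof:main}. It takes about a page and uses only textbook facts about gamma variables and convergence in distribution.

\medskip
\noindent\textbf{(2) A sharper conclusion.}
The proof identifies the limiting probability of detection, where \cite{FV} gives a lower bound. The exact law also yields a convergence rate in terms of $d$ and $\theta$. Both questions were left open in \cite[Section 5.2]{FV}.

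\medskip
\noindent\textbf{Paper Structure.}
Section \ref{sec:model} fixes the model and Section \ref{sec:diffusion} states the results. Section \ref{sec:discussion} compares the two proofs, Section \ref{sec:related} credits earlier ideas, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app:proofs}.

\section{Model and Problem Statement}
\label{sec:model}

The model and the estimator are those of \cite{FV}.

\subsection{Network and Spreading Model}

The servers form an infinite $d$-regular tree $G(V,E)$ with $d\ge3$. Throughout,
\[
k=d-2,\qquad a=\frac1{d-2},\qquad\text{so that}\quad (d-1)a=1+a .
\]
A message starts at the source $\vs$ at time $0$. The edges carry independent exponential delays of rate $1$. Node $v$ is \emph{infected} at time $X_v$, the sum of the delays on the path from $\vs$ to $v$.

\subsection{Adversarial Model}

Node $v$ \emph{reports} to the adversary at time $\tau_v=X_v+D_v$. The reporting delays $D_v$ are independent of each other and of the edge delays. For $v\ne\vs$ they have a common distribution function $F(u)=\prob(D_v\le u)$.

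For the \textbf{eavesdropper adversary}, every $D_v$ is exponential with rate $\theta$, so $F(u)=1-e^{-\theta u}$. For the \textbf{spy-based adversary}, the source never reports, and each other node reports at once with probability $p>0$ and never otherwise, so $F\equiv p$. We only assume that $F$ is continuous on $[0,\infty)$ and not identically zero. The law of the source's own delay plays no role.

\medskip
\noindent\textbf{Source Estimation.}
Let $Y(t)$ be the number of nodes that have reported by time $t$. Removing a node $v$ splits $G$ into $d$ \emph{subtrees adjacent to $v$}. We call $v$ a \emph{reporting center} if each of them contains strictly fewer than $Y(t)/2$ reporting nodes. The \textbf{reporting centrality estimator} returns a uniformly chosen reporting center. If there is none, we count the outcome as a failure.

\subsection{Problem Statement}

Let $P(t)$ be the probability that this estimator returns $\vs$ at time $t$. We want the behavior of $P(t)$ as $t\to\infty$. Write
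\[
Y(t)=Y_0(t)+Y_1(t)+\dots+Y_d(t),
\]
where $Y_0(t)\in\{0,1\}$ counts the source and $Y_1(t),\dots,Y_d(t)$ count the reporting nodes in the subtrees adjacent to the source.

\section{Analysis of Diffusion}
\label{sec:diffusion}

\subsection{Report Counts}

The reporting delays affect $Y_1(t),\dots,Y_d(t)$ only through the number
\begin{equation}\label{eq:m}
m(t)=k\,e^{kt}\int_0^t e^{-ku}F(u)\,du .
\end{equation}
Since $F\not\equiv0$, we have $m(t)\to\infty$.

\begin{lemma}\label{lem:law}
Consider a diffusion of rate $1$ on the $d$-regular tree, $d\ge 3$. At every time $t\ge0$, the counts $Y_1(t),\dots,Y_d(t)$ are independent and almost surely finite, and
\begin{equation}\label{eq:pgf}
\E\, z^{Y_i(t)}=\bigl(1+(1-z)\,m(t)\bigr)^{-a},\qquad 0\le z<1 .
\end{equation}
\end{lemma}
\noindent(Proof in Section \ref{proof:law})

\medskip
Conditioning on the first edge of a subtree gives a differential equation for the generating function, and taking the power $-k$ makes that equation linear. The result is a negative binomial law whose shape parameter $a$ depends on the degree alone.

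\subsection{Reporting Centrality}

\begin{theorem}\label{thm:main}
Consider a diffusion of rate $1$ on the $d$-regular tree, $d\ge3$, observed by an eavesdropper of rate $\theta>0$ or by any other adversary of Section \ref{sec:model}. Then
\[
\lim_{t\to\infty}P(t)=C_d>0,\qquad
C_d=1-d\left(1-I_{1/2}\Bigl(\frac1{d-2},\,1+\frac1{d-2}\Bigr)\right),
\]
where $I_{1/2}(x,y)$ is the probability that a $\mathrm{Beta}(x,y)$ variable is below $1/2$.
\end{theorem}
\noindent(Proof in Section \ref{proof:main})

\medskip
Theorem 4.2 of \cite{FV} is the statement $\liminf_{t\to\infty} P(t)\ge C_d>0$ for an eavesdropper with $\theta\ge1$. Its corollary in \cite[Section 5.2]{FV} is the same statement for the spy-based adversary. Theorem \ref{thm:main} contains both.

For the proof, we divide the counts by $m(t)$, which does not change the estimator's output. By \eqref{eq:pgf}, the rescaled counts converge in distribution to $d$ independent gamma variables. The constant $C_d$ is the probability that each of these is smaller than the sum of the others.

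\medskip
\noindent\textbf{Implications.}
The next proposition describes the dependence on degree and on time. It is not needed for Theorem \ref{thm:main}. Part (1) is known \cite{SZ,DZT}; we include a proof so that the claim of constant-order detection at high degree is also self-contained.

\begin{propo}\label{prop:rate}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
\item[(1)] $C_d$ increases from $C_3=1/4$ to the limit $1-\log2$ as $d\to\infty$.
\item[(2)] Whenever $m(t)>0$, we have $\displaystyle |P(t)-C_d|\le\frac{2(d-2)}{m(t)}$.
\end{enumerate}
\end{propo}
\noindent(Proof in Section \ref{proof:rate})

\medskip
For the spy-based adversary, $m(t)=p\,(e^{kt}-1)$. For the eavesdropper,
\begin{equation}\label{eq:meaves}
m(t)=\frac{\theta e^{kt}+k e^{-\theta t}}{k+\theta}-1 .
\end{equation}
Thus the error for the eavesdropper is at most $(2+o(1))\,k(1+k/\theta)\,e^{-kt}$ as $t\to\infty$.

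\section{Discussion}
\label{sec:discussion}

\subsection{Comparison: Urns vs.\ Generating Functions}

Table \ref{tab:compare} lists what each proof uses. The original argument must follow two processes, infections and reports, along a single realization, so it needs almost sure convergence. But $P(t)$ depends only on the law of the reports at one time, and that law can be computed. The theorem of Shah and Zaman is then no longer an input: its limiting probability that the source is the unique rumor center is the case of Theorem \ref{thm:main} in which all reporting delays are zero.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Proof in \cite{FV}} & \textbf{This proof}\\ \hline
Infected counts & Almost sure limit of a $d$-color urn & Not used\\ \hline
Report counts & Limit theorem for generalized urns \cite{janson} & One linear ODE\\ \hline
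Relating the two & Pathwise comparison of centers & Not used\\ \hline
Value of $C_d$ & Quoted from \cite[Theorem 3.1]{SZ} & Ratio of gamma variables\\ \hline
Spy-based adversary & Separate concentration argument & Same proof\\ \hline
\end{tabular}
\end{table}

\subsection{Open Problems}

Reporting centrality discards the timestamps, so our result gives only a lower bound for the maximum-likelihood estimator. We do not determine that estimator's probability of detection, which was asked for in \cite{FV}. Our calculation also relies on exponential edge delays and a constant degree. Without them, we do not expect a closed form like \eqref{eq:pgf}.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Bitcoin and Anonymity.}
The closest work is \cite{FV}, with conference version \cite{FVconf}. We know of no later proof of its reporting centrality theorem. Our starting point is also found there. To analyze the first-timestamp estimator, the proof of \cite[Theorem 4.1]{FV} solves a differential equation for the probability that a subtree has not yet reported. Up to a change of variables, this is the case $z=0$ of Lemma \ref{lem:law} for the eavesdropper. Our observation is that the equation is just as solvable for every $z$, and that its solution replaces the urn argument.

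\medskip
\noindent\textbf{Rumor Source Detection.}
Shah and Zaman introduced rumor centrality \cite{SZ11} and obtained $C_d$ and its limit $1-\log 2$ when all infected nodes are visible \cite{SZ}. Dong, Zhang and Tan \cite{DZT} gave a more elementary urn analysis with finite-size formulas and monotonicity in $d$. Fuchs and Yu \cite{FY} approached the problem by counting increasing trees. Splitting failure into $d$ disjoint events, as we do, is standard in this literature, and the uniqueness of a reporting center is the classical argument for tree centroids. Karamchandani and Franceschetti \cite{KF} considered independently sampled observations. None of these papers treats delayed reports.

\medskip
\noindent\textbf{Branching Processes.}
First-step equations for generating functions, and the negative binomial and gamma laws of linear birth processes, are classical \cite{AN}. So is the representation of a birth process as a Poisson process of random intensity \cite{kendall,NR}, from which \eqref{eq:pgf} could also be deduced by marking the births. Nerman's limit theorem for counts with random characteristics \cite{nerman} offers another route to the convergence step. Either route would place much of the work in a cited theorem, and we use neither.

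\section{Conclusion}
\label{sec:conclusion}

On a regular tree, random reporting delays change the mean of each subtree's negative binomial count but not its shape parameter. Reporting centrality compares only ratios of counts. In the limit, the eavesdropper therefore does exactly as well with this estimator as an observer who sees every infection immediately.

\begin{thebibliography}{99}
\small

\bibitem{AN} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem{biryukov} A.~Biryukov, D.~Khovratovich, and I.~Pustogarov. Deanonymisation of clients in Bitcoin P2P network. In \emph{ACM CCS}, 2014.

\bibitem{DZT} W.~Dong, W.~Zhang, and C.~W. Tan. Rooting out the rumor culprit from suspects. In \emph{IEEE ISIT}, 2013. Full version: arXiv:1301.6312.

\bibitem{FV} G.~Fanti and P.~Viswanath. Anonymity properties of the Bitcoin P2P network. arXiv:1703.08761, 2017.

\bibitem{FVconf} G.~Fanti and P.~Viswanath. Deanonymization in the Bitcoin P2P network. In \emph{Advances in Neural Information Processing Systems 30}, pages 1364--1373, 2017.

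\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

\bibitem{FY} M.~Fuchs and P.-D. Yu. Rumor source detection for rumor spreading on random increasing trees. \emph{Electron. Commun. Probab.}, 20:1--12, 2015.

\bibitem{janson} S.~Janson. Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.}, 110:177--245, 2004.

\bibitem{KF} N.~Karamchandani and M.~Franceschetti. Rumor source detection under probabilistic sampling. In \emph{IEEE ISIT}, 2013.

\bibitem{kendall} D.~G. Kendall. Branching processes since 1873. \emph{J. London Math. Soc.}, 41:385--406, 1966.

\bibitem{koshy} P.~Koshy, D.~Koshy, and P.~McDaniel. An analysis of anonymity in Bitcoin using P2P network traffic. In \emph{Financial Cryptography and Data Security}, 2014.

\bibitem{nerman} O.~Nerman. On the convergence of supercritical general (C-M-J) branching processes. \emph{Z. Wahrsch. Verw. Gebiete}, 57:365--395, 1981.

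\bibitem{NR} M.~F. Neuts and S.~I. Resnick. On the times of births in a linear birthprocess. \emph{J. Austral. Math. Soc.}, 12:473--475, 1971.

\bibitem{SZ11} D.~Shah and T.~Zaman. Rumors in a network: Who's the culprit? \emph{IEEE Trans. Inform. Theory}, 57:5163--5181, 2011.

\bibitem{SZ} D.~Shah and T.~Zaman. Finding rumor sources on random trees. \emph{Oper. Res.}, 64:736--755, 2016. arXiv:1110.6230.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We use the following textbook facts (see, e.g., \cite{feller}).
\begin{enumerate}
\item[(F1)] A $\mathrm{Gamma}(x)$ variable has density $w^{x-1}e^{-w}/\Gamma(x)$ on $(0,\infty)$ and Laplace transform $(1+s)^{-x}$. If $W\sim\mathrm{Gamma}(x)$ and $W'\sim\mathrm{Gamma}(y)$ are independent, then $W+W'\sim\mathrm{Gamma}(x+y)$ and $W/(W+W')\sim\mathrm{Beta}(x,y)$, and these two variables are independent.
\item[(F2)] Nonnegative variables converge in distribution to $W$ if their Laplace transforms converge to that of $W$ at every $s>0$. If random vectors $Z_t$ converge in distribution to $Z$, then $\prob(Z_t\in A)\to\prob(Z\in A)$ for every Borel set $A$ with $\prob(Z\in\partial A)=0$.
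\end{enumerate}

\subsection{Proof of Lemma \ref{lem:law}}
\label{proof:law}

The $d$ subtrees are isomorphic and use disjoint sets of delays, so their counts are independent and identically distributed. Fix $z\in[0,1)$ and let $f(t)=\E\,z^{Y_1(t)}$, with the conventions $z^0=1$ and $z^\infty=0$.

Let $w$ be the neighbor of $\vs$ in the first subtree. With probability $e^{-t}$, it is not infected by time $t$, and $Y_1(t)=0$. Otherwise it is infected at some time $t-u$. Given this time, $Y_1(t)$ is a sum of independent terms: a Bernoulli$(F(u))$ variable for $w$ itself, and one copy of $Y_1(u)$ for each of the $d-1=k+1$ subtrees below $w$. Hence
\[
f(t)=e^{-t}+\int_0^t e^{-(t-u)}\bigl(1-(1-z)F(u)\bigr)f(u)^{k+1}\,du .
\]
The integrand is nonnegative and bounded, so $f$ is positive and continuous. As $F$ is continuous too, we may differentiate:
\[
f'=-f+\bigl(1-(1-z)F\bigr)f^{k+1},\qquad f(0)=1 .
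\]
The function $h=f^{-k}-1$ therefore satisfies
\[
h'=-kf^{-k-1}f'=kh+k(1-z)F,\qquad h(0)=0 .
\]
The unique solution of this linear equation is $h=(1-z)m$, which gives \eqref{eq:pgf}. Letting $z\uparrow1$ shows that $Y_1(t)<\infty$ almost surely. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{proof:main}

\noindent\textbf{Part (a): The detection event.}
For distinct nodes $u$ and $v$, the subtree adjacent to $u$ that contains $v$ and the subtree adjacent to $v$ that contains $u$ together cover $V$. They cannot both hold fewer than $Y(t)/2$ reporting nodes, so there is at most one reporting center. Thus the estimator returns $\vs$ exactly when
\begin{equation}\label{eq:event}
2Y_i(t)<Y_0(t)+Y_1(t)+\dots+Y_d(t)\qquad\text{for } i=1,\dots,d .
\end{equation}

\noindent\textbf{Part (b): The limit.}
For $s>0$, put $z=e^{-s/m(t)}$ in \eqref{eq:pgf}. Since $m(t)\to\infty$,
\[
\E\,e^{-sY_i(t)/m(t)}=\Bigl(1+m(t)\bigl(1-e^{-s/m(t)}\bigr)\Bigr)^{-a}\longrightarrow(1+s)^{-a}.
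\]
The counts $Y_1(t),\dots,Y_d(t)$ are independent and $0\le Y_0(t)\le1$. So by (F1) and (F2), the vector $(Y_0(t),\dots,Y_d(t))/m(t)$ converges in distribution to $(0,W_1,\dots,W_d)$, where the $W_i$ are independent $\mathrm{Gamma}(a)$ variables. Let $W=W_1+\dots+W_d$. Condition \eqref{eq:event} is unchanged by scaling, and each tie $2W_i=W$ has probability zero. By (F2),
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}P(t)=\prob(2W_i<W\text{ for all }i).
\end{equation}

\noindent\textbf{Part (c): The constant.}
The $d$ events $\{2W_i>W\}$ are disjoint, and $W_i/W\sim\mathrm{Beta}(a,1+a)$ by (F1). So the right side of \eqref{eq:limit} equals $1-d\bigl(1-I_{1/2}(a,1+a)\bigr)=C_d$. It is positive because, for $d\ge3$, the event in \eqref{eq:limit} occurs whenever all the $W_i$ lie in $(1,2)$. \qed

\subsection{Proof of Proposition \ref{prop:rate}}
\label{proof:rate}

Let $U=W_1/W\sim\mathrm{Beta}(a,1+a)$, and let $\beta(u)\propto(u(1-u))^a$ be the $\mathrm{Beta}(1+a,1+a)$ density. The beta function satisfies $B(a,1+a)/B(1+a,1+a)=(1+2a)/a=d$, so $U$ has density $\beta(u)/(d\cdot u)$.

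\medskip
\noindent\textbf{Part (1).}
We have
\[
1-C_d=d\,\prob(U>1/2)=\int_{1/2}^1\frac{\beta(u)}{u}\,du .
\]
This is the mean of the decreasing function $1/(2u)$ under the probability density $2\beta$ on $[1/2,1]$. Raising $a$ reweights that density by a decreasing function. This raises the mean, because two decreasing functions of one variable are positively correlated. The mean equals $3/4$ at $a=1$ and tends to $\log2$ as $a\to0$, which proves the claim.

\medskip
\noindent\textbf{Part (2).}
Fix $t$, drop it from the notation, and let $S=Y_1+\dots+Y_d$. The right side of \eqref{eq:pgf} equals $\E\,e^{-(1-z)mW_i}$. So $Y_1,\dots,Y_d$ have the joint law of conditionally independent Poisson variables with means $mW_1,\dots,mW_d$. Since $U$ is independent of $W$, the law of $Y_1$ given $S=n$ is that of the number $H_n$ of heads in $n$ tosses of a coin with random bias $U$.

For $n\ge1$, put $r_n=\prob(H_n=n/2)$ and $q_n=\prob(H_n>n/2)+r_n/2$. By \eqref{eq:event}, the estimator fails on each of the disjoint events $\{2Y_i>S\}$, and it fails only if $2Y_i\ge S$ for some $i\ge1$. Therefore
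\begin{equation}\label{eq:sandwich}
\bigl|\prob(\text{failure}\mid S=n)-d\,q_n\bigr|\le d\,r_n/2 .
\end{equation}
Since $a\le1$, we have $\beta\le1/\int_0^1(4u(1-u))^a\,du\le1/\int_0^14u(1-u)\,du=3/2$. For odd $n$ we have $r_n=0$, and for $n=2j$,
\begin{equation}\label{eq:ties}
d\,r_n\le\frac32\binom{2j}{j}\int_0^1u^{j-1}(1-u)^j\,du=\frac3n .
\end{equation}

Now $q_n$ is the probability that heads wins a majority vote with fair tie-breaking. Let $n$ be even. Deleting a uniformly chosen toss preserves a strict majority and breaks a tie fairly, so $q_{n-1}=q_n$. Adding a toss matters only after a tie, and then it lands heads with probability
\[
\E[U\mid H_n=n/2]=\frac{a+n/2}{1+2a+n}=\frac12-\frac1{2(n+1+2a)} .
\]
Together with \eqref{eq:ties}, these two cases give $d\,|q_{n+1}-q_n|\le\frac{3}{2n(n+1)}$ for all $n\ge1$. By the law of large numbers, $d\,q_n\to d\,\prob(U>1/2)=1-C_d$. Summing the increments gives $|d\,q_n-(1-C_d)|\le\frac3{2n}$. Combining this with \eqref{eq:sandwich} and \eqref{eq:ties},
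\[
\bigl|\prob(\text{failure}\mid S=n)-(1-C_d)\bigr|\le\min\Bigl(1,\frac3n\Bigr)\le\frac4{n+1},
\]
and the final bound is trivial for $n=0$. Finally, average over $S$, using \eqref{eq:pgf} and $d\cdot a=1+2a$:
\[
|P(t)-C_d|\le4\,\E\frac1{S+1}=4\int_0^1\E\,z^S\,dz
=4\int_0^1\bigl(1+(1-z)m\bigr)^{-1-2a}dz\le\frac{2}{am}.
\]
This is the claimed bound. \qed

\end{document}
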